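\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sech}{\operatorname{sech}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sharp Conditions for the Little-o Rate of the Symplectic Proximal Point Algorithm in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang has three parameter sequences $a_k,b_k,c_k$. Put $A_k=a_kb_k$, and suppose that $k/b_k$ has a positive finite limit and that $0\leqslant A_{k+1}-A_k\leqslant da_k$ with $d<1$. The objective error is then $O(1/A_k)$ whenever $c_k\geqslant a_k/2$, and it is known to be $o(1/A_k)$ under further restrictions on $c_k$. We study how far these restrictions can be relaxed. First, in the range $a_k/2\leqslant c_k=O(A_k)$, we prove that the $o(1/A_k)$ rate holds for every closed proper convex function with a minimizer, on every Hilbert space, if and only if $\sum_k\min\{c_k/a_k-1/2,\,1/k\}=\infty$. Next, when $A_k$ grows like a power of $k$, we show that the bound $O(A_k)$ cannot be enlarged by any factor tending to infinity. For suitable $c_k$ and a Lipschitz convex function on $\ell^2$, the finer rate then fails and the iterates do not converge weakly, although they always converge in finite dimension. As an application, the $o(1/k^2)$ rate of Nesterov's method with supercritical damping does not extend to the optimized gradient method in Hilbert space.
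\end{abstract}

\section{Introduction}

Non-smooth convex problems are common in statistics, imaging and constrained optimization, and the Proximal Point Algorithm \cite{rockafellar} is one of the basic tools for solving them. G\"uler \cite{guler} accelerated it with the ideas behind Nesterov's accelerated gradient (NAG) method \cite{nesterov}. His second method and the closely related optimized gradient method (OGM) \cite{kf16} double the step of an auxiliary sequence. This doubling leads to exactly optimal worst-case bounds \cite{drori,optista}.

On a fixed objective, more can be said than the worst-case bound. When the damping exceeds its critical value, the iterates of NAG converge weakly \cite{cd} and the error is $o(1/k^2)$ \cite{ap}. Related results for methods with a gradient correction, or Hessian-driven damping, were obtained through ordinary differential equations (ODEs) in \cite{shi,acfr}. Convergence of the iterates has since been proved at the critical damping \cite{jr,bfn}, including for OGM \cite{jr} and for Hessian-driven damping \cite{rescaled}.

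Recently, several limits of this theory have been found. The $o(1/k^2)$ rate cannot be improved by any prescribed factor \cite{hj,yang}, convergence need not be strong \cite{weakonly}, and trajectories with subcritical damping need not converge \cite{morteza,nonconv}. We consider a different question. Can the gradient correction alone destroy the little-o rate, or weak convergence, while the damping stays supercritical and the Lyapunov function keeps decreasing? The Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang \cite{yz} raises this question, because its basic guarantee permits every correction above a threshold.

\subsection{Existing Results}

Let $\hh$ be a real Hilbert space and let $\Gamma_0(\hh)$ be the class of closed proper convex functions on it. Every objective $f\in\Gamma_0(\hh)$ below has a non-empty set of minimizers $\Omega$ and minimum value $f^*$. We omit the preconditioner of \cite{yz}, which amounts to a change of inner product.

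Let $a_k,c_k>0$, $b_0\geqslant0$, and $b_k>0$ for $k\geqslant1$. Write
\[
A_k=a_kb_k,\qquad h_k=\frac1{b_k+1},\qquad \sigma_k=\frac{c_k}{a_k}-\frac12 .
\]
Starting from $z_0=x_0$, step $k$ of SPPA is
\begin{align*}
\tilde x_{k+1}&=(1-h_k)x_k+h_kz_k, & x_{k+1}&=\prox_{h_kc_kf}(\tilde x_{k+1}),\\
g_{k+1}&=(\tilde x_{k+1}-x_{k+1})/(h_kc_k), & z_{k+1}&=z_k-a_kg_{k+1}.
\end{align*}
Equivalently, the iterates are the unique sequences with $g_{k+1}\in\partial f(x_{k+1})$ and
\begin{equation}\label{eq:sppa}
z_k=x_{k+1}+b_k(x_{k+1}-x_k)+c_kg_{k+1},\qquad z_{k+1}=z_k-a_kg_{k+1}.
\end{equation}

\begin{assumption}\label{ass}
There is $d\in(0,1)$ such that $0\leqslant A_{k+1}-A_k\leqslant da_k$ for all $k$. Moreover, $k/b_k\to\beta\in(0,\infty)$, and $c_k\geqslant a_k/2$ for all $k$.
\end{assumption}

Under this assumption, \cite[Theorem 4]{yz} gives $f(x_k)-f^*=O(1/A_k)$. The finer rate $o(1/A_k)$ is stated in \cite[Theorem 6]{yz} under the additional conditions $\beta>1$ and
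\begin{equation}\label{eq:old}
\liminf_{k\to\infty}\sigma_k>0,\qquad c_k=O(a_k),\qquad \sup_{k\geqslant1}\frac{c_{k+1}-c_k}{a_k}<\infty .
\end{equation}
The choice $c_k=a_k$ corresponds to NAG. The choice $c_k=a_k/2$, which \eqref{eq:old} excludes, is the doubled step of the optimal methods.

\subsection{Our Contributions}

First, under Assumption \ref{ass} and $c_k=O(A_k)$, we prove that the $o(1/A_k)$ rate holds for all objectives on all Hilbert spaces if and only if
\begin{equation}\label{eq:series}
\sum_{k\geqslant1}\min\Big\{\sigma_k,\frac1k\Big\}=\infty
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). No regularity of $c_k$ is required, and the upper bound on $c_k$ exceeds that in \eqref{eq:old} by a factor of order $k$.

Necessity is the main difficulty. It is known that the auxiliary sequence of OGM can oscillate without damping on a quadratic \cite{kf17}, but in that example $x_k$ is already optimal. We construct a convex function that converts the energy of such an oscillation into objective error and back, infinitely often, with summable losses.

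Next, we show that the bound $c_k=O(A_k)$ is also sharp when $A_k$ has order $k^p$ for some $p>0$. Under Assumption \ref{ass}, the iterates then converge weakly if $c_k=O(A_k)$, and in finite dimension they converge without any upper bound on $c_k$ (Theorem \ref{thm:iterates}). However, for every $\omega_k\to\infty$ there is an instance on $\ell^2$ with $a_k\leqslant c_k\leqslant\max\{a_k,\omega_kA_k\}$ on which both weak convergence and the finer rate fail (Theorem \ref{thm:large}).

Finally, we transfer the criterion to gradient methods on smooth convex functions (Corollary \ref{cor:ogm}).

\section{Finer Rate of ODE}

We begin with the ODE from which SPPA is derived:
\begin{equation}\label{eq:ode}
Z=X+b_t\dot X+c_t\nabla f(X),\qquad \dot Z=-a_t\nabla f(X).
\end{equation}
Here $f$ is continuously differentiable, the coefficients are continuous and positive for $t>0$, and $A_t=a_tb_t$ is continuously differentiable. The following short argument explains the scale $c=O(A)$.

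\begin{theorem}\label{thm:ode}
Suppose that $0\leqslant\dot A_t\leqslant da_t$ with $d<1$, that $c_t=O(A_t)$, and that $\int_1^\infty b_t^{-1}\,\mathrm dt=\infty$. Then every solution of \eqref{eq:ode} satisfies $A_t[f(X(t))-f^*]\to0$.
\end{theorem}

\begin{proof}
Assume $0\in\Omega$ and $f^*=0$, and put $g=\nabla f(X)$ and $V=Z-X$. As in \cite{yz},
\[
\frac{\mathrm d}{\mathrm dt}\Big(A_tf(X)+\frac12\norm Z^2\Big)\leqslant-(1-d)a_tf(X)-a_tc_t\norm g^2 .
\]
Hence $a_tf(X)$ and $a_tc_t\norm g^2$ are integrable on $[1,\infty)$. For $H=A_tf(X)+\frac12\norm V^2$ we have
\[
\dot H=\dot A_tf(X)-a_tc_t\norm g^2-\frac{\norm V^2}{b_t}+\frac{c_t}{b_t}\inner{g,V}
\leqslant-\frac H{b_t}+2a_tf(X)+\frac{c_t}{2A_t}\,a_tc_t\norm g^2 .
\]
The last two terms are integrable. Gr\"onwall's inequality and dominated convergence give $H\to0$.
\end{proof}

\begin{example}
The bound on $c_t$ cannot simply be dropped. Take $f(x)=x^2/2$ on $\mathbb R$, $b_t=1$, $a_t=e^{t/2}$ and $X(0)=Z(0)=1$. With $e^{t/4}X=R\sin\phi$, $Z=R\cos\phi$ and $q=c_t+3/4$, the system becomes
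\[
\dot\phi=e^{t/4}-q\sin\phi\cos\phi,\qquad \dot R=-qR\sin^2\phi .
\]
Let $q=1$ up to a large integer time. On each later interval $[n,n+1]$, keep $q=1$ until $\phi$ has passed an odd multiple of $\pi/2$ and then reached a multiple of $\pi$. This takes time $O(e^{-n/4})$. Then raise $q$ linearly to $e^n$ in time $e^{-2n}$, keep it there, and lower it to $1$ during the last $e^{-2n}$ units of time.

Each transition changes $\phi$ by $O(e^{-n})$. While $q=e^n$, the angle stays within $4e^{-3n/4}$ of the multiple of $\pi$, because $\dot\phi$ points inward at both ends of that interval. Thus $\int_n^{n+1}q\sin^2\phi\,\mathrm dt=O(e^{-n/4})$, and $R$ has a positive limit. Once in every interval, $A_tf(X)=R^2/2$.

These parameters satisfy the hypotheses of \cite[Theorem 2]{yz}, which asserts the $o(1/A_t)$ rate without restricting $c_t$. That statement therefore needs an extra hypothesis, and Theorem \ref{thm:ode} supplies one.
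\end{example}

\section{Finer Rate of SPPA}

Put $\Delta_k=x_{k+1}-x_k$ and $v_k=z_k-x_k$. Then \eqref{eq:sppa} gives
\begin{equation}\label{eq:v}
v_k=(b_k+1)\Delta_k+c_kg_{k+1},\qquad v_{k+1}=b_k\Delta_k+(c_k-a_k)g_{k+1}.
\end{equation}
Expanding squares, we obtain
\begin{align}
\tfrac12\norm{v_k}^2-\tfrac12\norm{v_{k+1}}^2&=(b_k+\tfrac12)\norm{\Delta_k}^2+(A_k+c_k)\inner{g_{k+1},\Delta_k}+\sigma_ka_k^2\norm{g_{k+1}}^2,\label{eq:idv}\\
\tfrac12\norm{z_k}^2-\tfrac12\norm{z_{k+1}}^2&=a_k\inner{g_{k+1},x_{k+1}}+A_k\inner{g_{k+1},\Delta_k}+\sigma_ka_k^2\norm{g_{k+1}}^2.\label{eq:idz}
\end{align}
The next lemma is the Lyapunov estimate of \cite[Theorem 4]{yz}.

\begin{lemma}\label{lem:lyap}
Let Assumption \ref{ass} hold, let $x^*\in\Omega$, and set $\E(k)=A_k[f(x_k)-f^*]+\frac12\norm{z_k-x^*}^2$. Then, for $k\geqslant1$,
\[
\E(k)-\E(k+1)\geqslant(1-d)a_k\inner{g_{k+1},x_{k+1}-x^*}+\sigma_ka_k^2\norm{g_{k+1}}^2 .
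\]
Both terms on the right are non-negative and summable, and $\{x_k\}$ and $\{z_k\}$ are bounded.
\end{lemma}

\begin{proof}
Take $x^*=0$ and $f^*=0$. By convexity,
\[
A_{k+1}f(x_{k+1})-A_kf(x_k)\leqslant A_k\inner{g_{k+1},\Delta_k}+da_k\inner{g_{k+1},x_{k+1}}.
\]
Together with \eqref{eq:idz}, this proves the inequality and bounds $z_k$. Since proximal maps are nonexpansive, $\norm{x_{k+1}}\leqslant\norm{\tilde x_{k+1}}\leqslant\max\{\norm{x_k},\norm{z_k}\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} and \eqref{eq:series} hold and that $c_k=O(A_k)$. Then
\[
A_k[f(x_k)-f^*]\to0,\qquad\norm{z_k-x_k}\to0 .
\]
\end{theorem}

\begin{proof}
Take $0\in\Omega$ and $f^*=0$. Assumption \ref{ass} implies $a_{k+1}/a_k\to1$, and $c_k=O(A_k)$ implies $\sigma_k=O(b_k)$. Lemma \ref{lem:lyap} therefore yields
\begin{equation}\label{eq:sums}
\sum_{k\geqslant1}a_kf(x_k)<\infty,\qquad \sum_{k\geqslant1}\frac{\sigma_k^2a_k^2}{b_k}\norm{g_{k+1}}^2<\infty .
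\end{equation}

Step 1: Estimating the increments. Let $\G(k)=\frac12\norm{v_k}^2-\frac12\norm{z_k}^2$. This is the auxiliary sequence of \cite{yz} without its function-value term. By \eqref{eq:idv} and \eqref{eq:idz},
\[
\G(k+1)-\G(k)=-(b_k+\tfrac12)\norm{\Delta_k}^2-c_k\inner{g_{k+1},\Delta_k}+a_k\inner{g_{k+1},x_{k+1}}.
\]
Split $c_k=a_k/2+\sigma_ka_k$. Convexity for the first part and Young's inequality for the second give
\[
-c_k\inner{g_{k+1},\Delta_k}\leqslant\frac{a_k}2f(x_k)+\frac{b_k}2\norm{\Delta_k}^2+\frac{\sigma_k^2a_k^2}{2b_k}\norm{g_{k+1}}^2 .
\]
Thus $\G(k+1)-\G(k)+\frac12(b_k+1)\norm{\Delta_k}^2$ is bounded above by a summable sequence. Since $\G$ is bounded, it converges, and $\sum_k(b_k+1)\norm{\Delta_k}^2<\infty$.

Step 2: Identifying the limit. The sequence $H_k=\E(k)+\G(k)=A_kf(x_k)+\frac12\norm{v_k}^2$ converges. By \eqref{eq:v} and $c_k^2\leqslant(\frac12+2\sigma_k^2)a_k^2$,
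\[
\min\Big\{\sigma_k,\frac1k\Big\}H_k\leqslant\frac{b_k}k\,a_kf(x_k)+\frac{(b_k+1)^2}k\norm{\Delta_k}^2+\Big(\frac12+\frac{2\sigma_k}k\Big)\sigma_ka_k^2\norm{g_{k+1}}^2 .
\]
The right side is summable, so \eqref{eq:series} forces $H_k\to0$.
\end{proof}

Next, we consider the iterates. Subtracting two Lyapunov functions, as in Step 1 below, is the idea of \cite{jr}. Step 2 follows the usual analysis of Halpern's iteration \cite{xu}.

\begin{theorem}\label{thm:iterates}
Suppose that Assumption \ref{ass} holds and $A_k\to\infty$. If $c_k=O(A_k)$, or if $\hh$ is finite-dimensional, then $\{x_k\}$ converges weakly to a minimizer.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lyap}, all weak cluster points of $\{x_k\}$ lie in $\Omega$. Since $\E(k)$ converges for every $x^*\in\Omega$, the sequence $\inner{z_k,p-p'}$ converges for all $p,p'\in\Omega$.

Step 1: The case $c_k=O(A_k)$. Let $p,p'$ be weak cluster points, $w=p-p'$, and $u_k=\inner{x_k,w}-\lim_i\inner{z_i,w}$. From
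\[
x_{k+1}=(1-h_k)x_k+h_k\Big(\frac{z_k+z_{k+1}}2-\sigma_ka_kg_{k+1}\Big)
\]
we get $u_{k+1}^2\leqslant(1-h_k)u_k^2+o(h_k)+2h_k\sigma_k^2a_k^2\norm{g_{k+1}}^2\norm w^2$. By \eqref{eq:sums} and Lemma \ref{lem:xu}, $u_k\to0$. Hence $\inner{p,w}=\inner{p',w}$, that is, $p=p'$.

Step 2: The finite-dimensional case. Let $p$ be the projection onto $\Omega$ of a cluster point $\bar z$ of $\{z_k\}$. For each $y\in\Omega$, we have $\inner{z_k-p,y-p}\to\inner{\bar z-p,y-p}\leqslant0$. By compactness, $\limsup_k\inner{z_k-p,x_k-p}\leqslant0$. Nonexpansiveness gives
\[
\norm{x_{k+1}-p}^2\leqslant(1-h_k)\norm{x_k-p}^2+2h_k(1-h_k)\inner{z_k-p,x_k-p}+h_k^2\norm{z_k-p}^2,
\]
and Lemma \ref{lem:xu} shows that $x_k\to p$.
\end{proof}

\section{Lower Bounds for SPPA}

\subsection{Necessity of the Series Condition}

We prescribe a trajectory and realize it by a supremum of affine functions, called cuts. This interpolation device is standard \cite{thg}, and so is the use of fresh orthogonal directions in lower bounds \cite{drori,optista}.

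The trajectory consists of blocks, separated by steps with zero subgradient. Through most of a long block, $v_k$ almost reverses its sign at each step and $x_k$ hardly moves. By \eqref{eq:idv}, this costs little when $\sigma_k$ is small. Near the ends of a block, the error has order $1/A_k$.

First, we describe a block in the limit $b_k\to\infty$, $\sigma_k\to0$. Fix $N\geqslant6$ and orthonormal vectors $w_0,w_N,n,n',u,e_1,\dots,e_{N-1}$. With $y_j=\frac14\min\{j-2,N-2-j\}$ and $\alpha=13/20$, define the unit vectors
\begin{gather*}
w_j=\tanh(y_j)\,u+\sech(y_j)\,e_j\quad(2\leqslant j\leqslant N-2),\\
w_1=\frac{\sqrt{35}\,e_1-e_2}6,\qquad w_{N-1}=\frac{\sqrt{35}\,e_{N-1}-e_{N-2}}6,\\
D_0=\alpha w_0+\sqrt{1-\alpha^2}\,n,\qquad D_{N-1}=\alpha w_N+\sqrt{1-\alpha^2}\,n'.
\end{gather*}
Call $j$ \emph{inner} if $1\leqslant j\leqslant N-2$, and put $D_j=0$ for inner $j$. Let $P_0=-D_0$, $P_1=\dots=P_{N-1}=0$ and $P_N=D_{N-1}$. For $0\leqslant j<N$, set
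\begin{gather*}
s_j=1-\inner{w_j,w_{j+1}}>0,\qquad Y_j=P_j+\frac{w_j-w_{j+1}}4+\frac{D_j}2,\\
G_j=\frac{3w_j+w_{j+1}}4-\frac{D_j}2,\qquad G_j'=-\frac{w_j+3w_{j+1}}4+\frac{D_j}2 .
\end{gather*}
The two cuts with index $j$ are $\ell_j(x)=\inner{G_j,x-P_j}$ and $\ell'_j(x)=\inner{G'_j,x-P_{j+1}}$.

\begin{lemma}\label{lem:model}
For every $N\geqslant6$, the following statements hold.
\begin{enumerate}
\item[(i)] The sum $\sum_js_j$ is bounded by an absolute constant, and $|\inner{w_l,w_i-w_{i+1}}|\leqslant s_i$ for all $l$ and all inner $i$.
\item[(ii)] At each $P_i$, every cut takes one of the non-positive values $0$, $\frac{3\alpha}4-\frac12$, $\frac\alpha4-\frac12$.
\item[(iii)] The value $\ell_i(Y_i)=\ell_i'(Y_i)$ exceeds zero, and the value at $Y_i$ of every cut with index $j\ne i$, by at least $s_i/160$.
\item[(iv)] The inner products of $w_0$ with $G_0$, $G_0'$, $Y_0-P_0$ and $P_1-Y_0$ are at least $3/40$. So are those of $w_N$ with $-G_{N-1}$, $-G'_{N-1}$, $Y_{N-1}-P_{N-1}$ and $P_N-Y_{N-1}$.
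\end{enumerate}
\end{lemma}

\begin{proof}
The linear isometry given by $w_j\mapsto-w_{N-j}$ and $D_j\mapsto-D_{N-1-j}$ exchanges $P_j,Y_j,G_j$ with $P_{N-j},Y_{N-1-j},G'_{N-1-j}$. Hence it suffices to check one end of the block.

(i) For $2\leqslant j\leqslant N-3$ we have $s_j=1-\tanh y_j\tanh y_{j+1}=O(e^{-2y_j})$, and the other four $s_j$ are at most $7/6$. This bounds the sum. For inner $i$, put $\pi_l=\inner{w_l,w_i-w_{i+1}}$. We claim that
\begin{equation}\label{eq:pi}
\pi_i=s_i,\qquad\pi_{i+1}=-s_i,\qquad|\pi_l|\leqslant s_i/4\quad(l\ne i,i+1).
\end{equation}
The equalities are immediate. If $l,i,i+1$ all lie in $[2,N-2]$, the inequality follows from
\[
\tanh y_i-\tanh y_{i+1}=s_i\tanh(y_i-y_{i+1}).
\]
Up to symmetry, the only other non-zero case is $l=1$, $i=2$. There $|\pi_l|=1/6$ and $s_i=1$.

(ii) Inner cuts vanish at all $P_i$, because their gradients are orthogonal to $D_0$ and $D_{N-1}$. Also,
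\[
\ell_0(P_0)=\ell_0'(0)=0,\qquad\ell_0(0)=\frac{3\alpha}4-\frac12,\qquad\ell_0'(P_0)=\frac\alpha4-\frac12 .
\]
By orthogonality, these two cuts have the same values at $P_N$ as at $0$.

(iii) For inner $i$, both cuts with index $i$ equal $s_i/8$ at $Y_i$. For $j\ne i$, part (ii) and \eqref{eq:pi} give
\[
16\,\ell_j(Y_i)\leqslant3\pi_j+\pi_{j+1}\leqslant\tfrac74s_i,\qquad16\,\ell_j'(Y_i)\leqslant-\pi_j-3\pi_{j+1}\leqslant\tfrac74s_i .
\]
At $Y_0$ we have $\ell_0=\ell_0'=\frac\alpha4-\frac18=\frac3{80}$ and $\ell_1'=\ell_2=\frac1{32}$. All remaining cuts are non-positive there, and $s_0=1$.

(iv) The four inner products with $w_0$ are $\frac34-\frac\alpha2$, $\frac\alpha2-\frac14$, $\frac\alpha2+\frac14$ and $\frac\alpha2-\frac14$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass} holds and that the series in \eqref{eq:series} converges. Then there are $f\in\Gamma_0(\ell^2)$ with a minimizer and $x_0\in\ell^2$ such that SPPA satisfies
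\[
\limsup_{k\to\infty}A_k[f(x_k)-f^*]>0 .
\]
If $\inf_ka_k>0$, then $f$ can be taken Lipschitz continuous.
\end{theorem}

\begin{proof}
Step 1: Starting the motion. Since the series converges, there is $k_0\geqslant1$ with $c_{k_0}<a_{k_0}$. Run SPPA on $t\mapsto\max\{0,-t\}$. The point $\tilde x_{k_0+1}$ depends continuously on $x_0$, vanishes when $x_0=0$, and differs from $x_0$ by a bounded amount. Choose $x_0<0$ such that $\tilde x_{k_0+1}=-h_{k_0}c_{k_0}$. Then $x_{k_0+1}=0$ and $g_{k_0+1}=-1$.

No earlier iterate is positive. Indeed, the first positive one would have $g_k=0$ and $v_k\geqslant0$ by \eqref{eq:v}, and all later $\tilde x_i$ would be positive. Hence \eqref{eq:v} gives $v_{k_0+1}\geqslant a_{k_0}-c_{k_0}>0$. We place this initial trajectory on a line $\mathbb Re\subset\ell^2$ with $\norm e=1$.

Step 2: Dividing the remaining steps. For a large integer $K>k_0$, let
\[
B=\{k\geqslant1:\ k\leqslant K,\text{ or $k$ is a square, or }\sigma_k>1/k\}.
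\]
By hypothesis, $\sum_{k\in B}1/k<\infty$ and $\sum_{k\notin B}\sigma_k<\infty$. Consider each maximal interval of positive integers outside $B$ that has at least $12$ elements. Remove its last element if its length is odd, and call the result a \emph{block}. Call all other steps after $k_0$ \emph{free}. A free step lies within distance $11$ of $B$, so $\sum_{k\text{ free}}h_k<\infty$. In particular, there are infinitely many blocks.

Below, $o(\cdot)$ refers to $K\to\infty$, uniformly over all blocks and all positions in them. A block lies between consecutive squares. By Assumption \ref{ass}, each of $A_k,b_k,a_k,c_k$ therefore varies only by a factor $1+o(1)$ within a block. Also $a_k/c_k=2+o(1)$ there.

At a free step we prescribe $g_{k+1}=0$, so that $\Delta_k=h_kv_k$ and $v_{k+1}=(1-h_k)v_k$. To a block of length $2N$ we attach the vectors of Lemma \ref{lem:model}. We take $w_0$ to be the direction of the incoming $v_k$, and we take the other basis vectors orthogonal to everything used before.

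Step 3: Constructing a block. Let $k,k+1$ be the pair of steps with index $j\in\{0,\dots,N-1\}$. Suppose that $x_k=\hat P_j$ and $v_k=R_jw_j$ with $R_j>0$. For a vector $X$ to be chosen, prescribe
\[
x_{k+1}=\hat Y_j:=\hat P_j+R_jh_kX,\qquad x_{k+2}=\hat P_{j+1}:=\hat P_j+R_jh_{k+1}D_j .
\]
Put $\theta=a_k/c_k$, $\theta'=a_{k+1}/c_{k+1}$, $\kappa=b_{k+1}h_k$, and
\[
\tau=(1-\theta)(1-\theta')=1+O(\sigma_k+\sigma_{k+1}),\qquad\chi=\theta'(\theta+\kappa)-\theta=4+o(1).
\]
Solving the linear relations \eqref{eq:sppa} gives
\begin{align*}
c_kg_{k+1}&=R_j(w_j-X),\\
c_{k+1}g_{k+2}&=R_j\big[(1-\theta)w_j+(\theta+\kappa)X-D_j\big],\\
v_{k+2}&=R_j\big[\tau w_j-\chi X+(\theta'-h_{k+1})D_j\big].
\end{align*}
We choose
\[
X=\chi^{-1}\big[\tau(w_j-\lambda w_{j+1})+(\theta'-h_{k+1})D_j\big].
\]
Then $v_{k+2}=R_{j+1}w_{j+1}$ with $R_{j+1}=\tau\lambda R_j$. Define the cuts
\[
\hat\ell_j(x)=\langle g_{k+1},x-\hat P_j\rangle,\qquad\hat\ell_j'(x)=\langle g_{k+2},x-\hat P_{j+1}\rangle .
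\]
We claim that some $\lambda=1+o(s_j)$ satisfies
\begin{equation}\label{eq:match}
\hat\ell_j(\hat Y_j)=\hat\ell_j'(\hat Y_j).
\end{equation}

For $j\in\{0,N-1\}$ we have $s_j=1$. The difference of the two sides, divided by $R_j^2h_k/c_k$, is $(1-\lambda^2)/4+o(1)$, uniformly for $\lambda\in[0,2]$. The intermediate value theorem gives the claim.

For inner $j$, put $\gamma=c_{k+1}/c_k$. Then \eqref{eq:match} reads $(\gamma+\theta-1)\inner{w_j,X}=(\gamma+\theta+\kappa)\norm X^2$, or equivalently
\[
1-\lambda^2=\eta\big[(1-\lambda)^2+2\lambda s_j\big],\qquad\eta:=\frac{2\tau(\gamma+\theta+\kappa)}{\chi(\gamma+\theta-1)}-1=o(1).
\]
For small $|\eta|$, comparing the two sides at $\lambda=1\pm2|\eta|s_j$ shows that there is a root between these values. This proves the claim. By Lemma \ref{lem:model}(i), it also gives $R_j/R_0=1+o(1)$ throughout the block.

Step 4: Constructing the objective. Let $f$ be the supremum of $0$, $-\inner{e,x}$, and the cuts $\hat\ell_j,\hat\ell'_j$ of all blocks. We show that $g_k\in\partial f(x_k)$ for every $k\geqslant1$, provided that $K$ is large.

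Consider a block starting at step $k$. Move the origin to $\hat P_1$, and measure positions in units of $R_0h_k$ and gradients in units of $R_0/c_k$. Each point and each gradient is then a combination of the same vectors $w_j,w_{j+1},D_j$ as its counterpart in Lemma \ref{lem:model}, with coefficients changed by $o(1)$. Moreover, $\hat P_0\in\mathbb RD_0$, $\hat P_N\in\mathbb RD_{N-1}$, and the other $\hat P_j$ are zero. The zero values in Lemma \ref{lem:model}(ii) come from orthogonality or from the base point of a cut, so they remain exactly zero. The negative values in (ii) and the signs in (iv) persist.

For inner $i$, Step 3 gives the more precise formula
\[
\hat Y_i=\big(\tfrac14+o(1)\big)(w_i-w_{i+1})+o(s_i)\,w_{i+1}.
\]
By (i), its inner product with any gradient of the block differs from the limiting value by $o(s_i)$. Since all cuts are non-positive at the origin, the bounds in the proof of (iii) persist up to $o(s_i)$. At $\hat Y_0$ and $\hat Y_{N-1}$ the errors are $o(1)$, against a margin of $1/160$. Fix $K$ large enough. Then at every $\hat Y_i$ the two cuts in \eqref{eq:match} are positive and dominate the other cuts of the block.

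Now let $x$ be an iterate preceding the block. The projection of $x-\hat P_0$ onto the span of the block's vectors is $-tw_0$ with $t\geqslant0$. For the first block this follows from Step 1. For a later block, the $w_0$-coordinate has changed only in the last pair of the previous block and in the free steps since, and it increased in all these steps. By (iv), no cut of the block is larger at $x$ than at $\hat P_0$, so all are non-positive at $x$.

Similarly, if $x$ follows the block, the projection of $x-\hat P_N$ is $tw_N$ with $t\geqslant0$, and all cuts of the block are non-positive at $x$. For the same reason, $\inner{e,x_k}\geqslant0$ for $k>k_0$.

Consequently $f=\max\{0,-\inner{e,\cdot}\}$ at the iterates of Step 1. After each free step and at each $\hat P_j$ we have $f=0$, and $f(\hat Y_j)=\hat\ell_j(\hat Y_j)$. Each prescribed $g_k$ is thus a subgradient at $x_k$. Hence $f\in\Gamma_0(\ell^2)$, $f^*=0$, and the constructed sequences are the iterates of SPPA. By Lemma \ref{lem:lyap}, $\norm{g_{k+1}}=O(1/a_k)$, which proves the Lipschitz assertion.

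Step 5: Summing the losses. For the pair $k,k+1$ with index $j$, \eqref{eq:match} gives
\[
\inner{g_{k+1},\Delta_k}=-\inner{g_{k+2},\Delta_{k+1}}=f(\hat Y_j)=O(R_j^2h_ks_j/c_k).
\]
Both $\norm{\Delta_k}^2$ and $\norm{\Delta_{k+1}}^2$ are $O(R_j^2h_k^2s_j)$. Both $a_k\norm{g_{k+1}}$ and $a_{k+1}\norm{g_{k+2}}$ are $O(R_j)$. Adding \eqref{eq:idv} for the two steps and using $A_{k+1}\geqslant A_k$, we obtain
\[
R_{j+1}^2\geqslant R_j^2\Big[1-C\Big(\frac{s_j}k+\sigma_k+\sigma_{k+1}\Big)\Big]
\]
with $C$ independent of the pair. Every block starts just after an element of $B$, and $\sum_js_j$ is bounded. Hence these relative losses are summable over all pairs of all blocks. The relative losses in the free steps are summable as well. Since no factor vanishes, all $R_j$ in all blocks exceed one constant $R>0$.

Finally, if $k$ is the first step of a block, then
\[
A_{k+1}f(x_{k+1})\geqslant\frac1{40}R^2\,\frac{A_{k+1}h_k}{c_k}.
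\]
The last fraction tends to $2$ along the blocks, which completes the proof.
\end{proof}

\begin{example}\label{ex:sigma}
Let $r>2$, $a_k=(k+r)/r$ and $b_k=k/r$, so that $A_{k+1}-A_k\leqslant(2/r)a_k$. If $\sigma_k\geqslant0$ is non-increasing, Cauchy condensation shows that \eqref{eq:series} is equivalent to $\sum_k\sigma_k=\infty$. This resembles Groetsch's condition for relaxed fixed-point iterations \cite{groetsch}. Thus $o(1/k^2)$ is guaranteed when $\sigma_k$ has order $1/(k\log k)$, but not when it has order $1/(k\log^2k)$.

Without monotonicity the two conditions differ. Take $c_k=a_k$ on a set $J$ and $c_k=a_k/2$ elsewhere. The finer rate is guaranteed exactly when $\sum_{k\in J}1/k=\infty$. The primes suffice and the squares do not.
\end{example}

\subsection{Sharpness of the Upper Bound on $c_k$}

In this subsection, $a_k$ and $b_k$ satisfy their conditions in Assumption \ref{ass}, and $A_k\asymp k^p$ for some $p>0$. Here $\asymp$ means equality up to positive constant factors for $k\geqslant1$. Then $S_k:=\sum_{i<k}a_i\asymp k^p$ and $h_k\asymp1/k$. Superscripts denote coordinates.

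A large $c_k$ moves $x_k$ while leaving $z_k$ almost fixed. When $c_k$ is lowered again, $x_k$ rebounds from a hyperplane and $z_k$ is reflected. The next lemma uses this to exchange two coordinates.

\begin{lemma}\label{lem:swap}
For integers $F\geqslant3$ and $K\geqslant1$, put
\[
\mu=\frac{\log F}{A_{FK}},\qquad\nu=\frac1{FS_{F^2K}},\qquad\varphi(y)=\mu(y^1-y^2)_++\nu(y^1-y^0)_+\quad(y\in\mathbb R^3).
\]
Let $c_k=1/\nu$ for $K\leqslant k<FK$, and $c_k=a_k$ for $FK\leqslant k<F^2K$. Run SPPA on $\varphi$ from time $K$, with $x_K$ and $z_K$ within $1/10$ of $(0,1,0)$ in each coordinate. As $F\to\infty$, uniformly in $K$, $x_K$ and $z_K$:
\begin{enumerate}
\item[(a)] $x^0_{FK}\geqslant7/30-o(1)$;
\item[(b)] $\max_{K\leqslant k\leqslant F^2K}A_k\varphi(x_k)\geqslant4/25-o(1)$;
\item[(c)] both $x_{F^2K}$ and $z_{F^2K}$ equal $(z_K^0,z_K^2,z_K^1)+o(1)$;
\item[(d)] for $K\leqslant k\leqslant F^2K$, every coordinate of $x_k$ is at least the smallest coordinate of $x_K$ and $z_K$, minus $o(1)$.
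\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_k\geqslant a_k$ and $\mu A_K=o(1)$, and $\mu\geqslant\nu$ for large $F$. Lemma \ref{lem:lyap}, applied from time $K$, bounds the iterates and $\sum_ka_kc_k\norm{g_{k+1}}^2$ uniformly.

Step 1: The steps with large $c_k$. For $K\leqslant k\leqslant FK$, the Cauchy--Schwarz inequality gives
\[
\norm{z_k-z_K}=O\big(\sqrt{\nu S_{FK}}\big)=O(F^{-1/2}).
\]
Let $\bar y\in[7/30,13/30]$ be the mean of the coordinates of $z_K$, and let $y=(\bar y,\bar y,\bar y)$. Then
\[
z_K-y=(\bar y-z_K^2)(0,1,-1)+(\bar y-z_K^0)(-1,1,0),
\]
with both coefficients in $[0,1]$. Hence $\nu(z_K-y)\in\partial\varphi(y)$, that is, $y=\prox_{h_kc_k\varphi}((1-h_k)y+h_kz_K)$ for $K\leqslant k<FK$. Therefore
\[
\norm{x_{k+1}-y}\leqslant(1-h_k)\norm{x_k-y}+h_k\norm{z_k-z_K}.
\]
It follows that $\norm{x_{FK}-y}=O(F^{-\gamma})$ for some $\gamma>0$. This proves (a).

Step 2: The rebound. Put $\xi_k=x_k^1-x_k^2$, $\zeta_k=z_k^1-z_k^2$ and $\zeta=\zeta_K\in[4/5,6/5]$. For $k\geqslant FK$ we have $x_{k+1}=(1-h_k)x_k+h_kz_{k+1}$, so
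\[
\xi_{k+1}=(1-h_k)\xi_k+h_k\zeta_{k+1},\qquad\zeta_{k+1}=\zeta_k-a_k(2\mu u_k+\nu u_k').
\]
Here $u_k,u_k'\in[0,1]$, with $u_k=1$ if $\xi_{k+1}>0$ and $u_k=0$ if $\xi_{k+1}<0$. The terms containing $\nu$ sum to at most $1/F$.

Introduce the time $t_k=(\log F)\sum_{i=FK}^{k-1}h_i$, whose increments are $o(1)$. While $t_k\leqslant2$, we have $k/(FK)=1+o(1)$, $A_k/A_{FK}=1+o(1)$ and $\xi_k=o(1)$. In particular, $\mu a_k=(1+o(1))(t_{k+1}-t_k)$. Step 1 gives $\xi_{FK}\log F=o(1)$. Since $u_k\leqslant1$, summation yields
\[
\zeta_k\geqslant\zeta-2t_k-o(1),\qquad\xi_k\log F\geqslant\zeta t_k-t_k^2-o(1).
\]
Thus $u_k=1$ on the time interval $[0,\zeta]$, apart from end intervals of length $o(1)$. Both inequalities are therefore equalities up to $o(1)$ on $[0,\zeta]$. At $t_k=\zeta/2+o(1)$ we get $A_k\mu\xi_k=\zeta^2/4+o(1)$, which proves (b).

Step 3: The remaining steps. The sequence $\zeta_k$ is non-increasing and equals $-\zeta+o(1)$ at time $\zeta$. Hence $\xi_k$ is negative after a further time $o(1)$, and it stays negative. From then on $u_k=0$ and $\zeta_k=-\zeta+o(1)$. The quantities $z_k^0$ and $z_k^1+z_k^2$ change by $o(1)$ over the whole run. So $z_k=(z_K^0,z_K^2,z_K^1)+o(1)$ for $2FK\leqslant k\leqslant F^2K$. As $\prod_{2FK\leqslant k<F^2K}(1-h_k)=o(1)$, we obtain (c).

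Since $|\zeta_k|\leqslant\zeta+o(1)$ throughout, the lower bound in (d) holds for $z_k$. A proximal map of $\varphi$ never decreases the smallest coordinate, because raising all coordinates below a given level to that level does not increase $\varphi$. Induction now gives (d).
\end{proof}

Repeated exchanges carry a coordinate of size about one to infinity. Such a drift through new directions also underlies the classical counterexamples to strong convergence, for example \cite{hundal}. Here each exchange additionally disturbs one fixed coordinate.

\begin{theorem}\label{thm:large}
Let $a_k,b_k$ satisfy their conditions in Assumption \ref{ass}, with $A_k\asymp k^p$ for some $p>0$, and let $\omega_k\to\infty$. There are parameters
\[
a_k\leqslant c_k\leqslant\max\{a_k,\omega_kA_k\},
\]
a Lipschitz convex function $f$ on $\ell^2$ with a minimizer, and a point $x_0$, such that the iterates $x_k$ of SPPA do not converge weakly and $\limsup_kA_k[f(x_k)-f^*]>0$.
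\end{theorem}

\begin{proof}
Step 1: Choosing the form of the instance. Index the coordinates from $0$. Put $\delta_m=2^{-m}/20$ and $I_m=(-\frac54\delta_m,-\frac34\delta_m)$. These intervals are disjoint and move to the right as $m$ increases. Let
\[
x_0=(0,1,-\delta_1,-\delta_2,\dots),\qquad f=\sum_{m\geqslant1}f_m,\qquad f_m(x)=\mu_m(x^m-x^{m+1})_++\nu_m(x^m-x^0)_+,
\]
where $\mu_m,\nu_m$ are given by Lemma \ref{lem:swap} for integers $F_m,K_m$. Since $\mu S_K=O(F^{-p}\log F)$, we can fix $F_m$ so that, for every $K_m$, we have $\nu_m\leqslant\mu_m$ and $2\mu_mS_{K_m}<\delta_m/16$, and all errors in the lemma are below $\delta_m/16$.

Put $T_0=0$ and $T_m=F_m^2K_m$, where $K_m>T_{m-1}$ is still to be chosen. Let $c_k=1/\nu_m$ for $K_m\leqslant k<F_mK_m$, and $c_k=a_k$ otherwise. The ratio $1/(\nu_mA_{K_m})$ is bounded independently of $K_m$. So, for large $K_m$, the required bounds on $c_k$ hold and $\mu_m\leqslant2^{-m}$. Then $f$ is Lipschitz and convex, with $f^*=f(0)=0$.

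We use two simple facts. First, adding an $M$-Lipschitz convex function to the objective moves a proximal point with parameter $\rho$ by at most $\rho M$. Hence finitely many iterates depend continuously on such a perturbation. Second, all subgradients of the $f_m$ have non-positive coordinate $0$, so $x_k^0,z_k^0\geqslant0$ in every run below.

Step 2: Choosing $K_m$ by induction. We arrange that the run on $f_1+\dots+f_m$ has two properties.
\begin{itemize}
\item For $y\in\{x_{T_m},z_{T_m}\}$, we have $y^j\in I_j$ for $1\leqslant j\leqslant m$, and both $|y^0|$ and $|y^{m+1}-1|$ are less than $\frac1{10}-\delta_m$.
\item For $1\leqslant j\leqslant m$,
\begin{equation}\label{eq:witness}
x^0_{F_jK_j}>\frac15,\qquad x^0_{T_j}<\frac1{10},\qquad\max_{K_j\leqslant k\leqslant T_j}A_kf_j(x_k)>\frac18 .
\end{equation}
\end{itemize}
They hold for $m=0$. Suppose that they hold for $m-1$. As $K_m\to\infty$, the Lipschitz constant of $f_m$ tends to zero. For large $K_m$, adding $f_m$ therefore preserves these strict inequalities. It also leaves coordinate $m+1$ of $x_{T_{m-1}}$ and $z_{T_{m-1}}$ within $\delta_m/16$ of $-\delta_m$.

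From time $T_{m-1}$, continue provisionally with the objective $f_m$ alone. Each coordinate $j\in\{1,\dots,m-1\}$ of $x_k$ and $z_k$ stays in $I_j$. Up to time $K_m$, each coordinate of $z_k$ moves by less than $\delta_m/16$, and $x_k$ is a convex combination of $x_{T_{m-1}}$ and these $z_i$. Thus Lemma \ref{lem:swap} applies to the coordinates $(0,m,m+1)$, and (a)--(c) give both properties for $m$.

By (d), $x_k^m>-\frac54\delta_m$ for $T_{m-1}\leqslant k\leqslant T_m$. Hence $x_k^1<\dots<x_k^m$, and $x_k^j<0\leqslant x_k^0$ for $1\leqslant j<m$. The non-negative functions $f_1,\dots,f_{m-1}$ vanish at these points, so zero is a subgradient of each. The provisional run is therefore the run on $f_1+\dots+f_m$.

Step 3: Passing to the limit. The Lipschitz constants of the tails of $\sum_mf_m$ tend to zero. So the run on $f$ satisfies \eqref{eq:witness} for every $j$, with non-strict inequalities. The coordinate $x_k^0$ does not converge, and $\limsup_kA_kf(x_k)\geqslant1/8$.
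\end{proof}

In this example $\sigma_k\geqslant1/2$, so \eqref{eq:series} holds. The only hypothesis of Theorem \ref{thm:upper} that fails is $c_k=O(A_k)$.

\section{Application: Optimized Gradient Method}

Let $\Phi$ be convex, with a $1$-Lipschitz gradient and a minimizer. For $r>2$, $t_k=(k+r)/r$ and $\theta_k\in[1,2]$, consider the following method with $y_0=x_0$:
\begin{equation}\label{eq:ogm}
\begin{split}
x_{k+1}&=y_k-\nabla\Phi(y_k),\\
y_{k+1}&=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)+(\theta_k-1)\frac{t_k}{t_{k+1}}(x_{k+1}-y_k).
\end{split}
\end{equation}
For $\theta_k=1$ this is NAG as studied in \cite{cd,ap}. For $\theta_k=2$ it is the OGM recursion \cite{kf16,ppr} with the same coefficients $t_k$.

By Lemma \ref{lem:moreau}, $\Phi$ is the Moreau envelope of some $f\in\Gamma_0(\hh)$. By \eqref{eq:v}, the method \eqref{eq:ogm} is SPPA on $f$ with $y_k=\tilde x_{k+1}$ and
\[
a_k=\theta_kt_k,\qquad b_k=k/r,\qquad c_k=t_k .
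\]
These parameters satisfy Assumption \ref{ass} whenever $\theta_k$ is constant.

\begin{corollary}\label{cor:ogm}
Let $r>2$, let $\theta_k\in[1,2]$ be non-decreasing, and suppose that the parameters above satisfy Assumption \ref{ass}. Then $\Phi(x_k)-\min\Phi=o(1/k^2)$ holds for every such $\Phi$ on $\ell^2$ and every $x_0$ if and only if $\sum_k(2-\theta_k)=\infty$. In particular, for $\theta_k\equiv2$ the finer rate fails for every $r>2$.
\end{corollary}

\begin{proof}
Here $A_k\asymp k^2$, and $\sigma_k=(2-\theta_k)/(2\theta_k)$ is non-increasing. As in Example \ref{ex:sigma}, the stated condition is equivalent to \eqref{eq:series}. Sufficiency follows from Theorem \ref{thm:upper} and $\Phi\leqslant f$.

For necessity, let $\Phi$ be the envelope of the function in Theorem \ref{thm:lower}, for which $f^*=0$. Along a subsequence, $f(x_k)\geqslant\varepsilon/k^2$ for some $\varepsilon>0$, while $0<\norm{g_k}=O(1/k)$. If $\norm{u-x_k}\leqslant f(x_k)/(2\norm{g_k})$, then $f(u)\geqslant f(x_k)/2$. Consequently
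\[
\Phi(x_k)=\min_u\Big\{f(u)+\frac12\norm{u-x_k}^2\Big\}\geqslant\min\Big\{\frac{f(x_k)}2,\frac{f(x_k)^2}{8\norm{g_k}^2}\Big\},
\]
and $\limsup_kk^2\Phi(x_k)>0$.
\end{proof}

The corollary concerns the points $x_k$. At the extrapolated points $y_k$, failure for $\theta_k\equiv2$ is already visible on the quadratic $\Phi(x)=x^2/2$ of \cite{kf17}.

\section{Discussion}

In this paper, we examined the restrictions on $c_k$ in the little-o theory of SPPA. Under Assumption \ref{ass} and $c_k=O(A_k)$, the series \eqref{eq:series} decides whether the finer rate holds for all objectives in Hilbert space. When $A_k$ grows like a power of $k$, no larger order of growth for $c_k$ guarantees either that rate or weak convergence. The rate fails only along a subsequence, and this is unavoidable, since Lemma \ref{lem:lyap} gives $\sum_kA_k[f(x_k)-f^*]/k<\infty$.

Several questions remain. Theorem \ref{thm:lower} uses infinitely many dimensions, and we do not know whether a finite-dimensional example exists for $c_k=a_k/2$. Theorem \ref{thm:large} constructs one bad sequence below each larger bound, but it does not classify the individual sequences with $c_k/A_k$ unbounded. Finally, our criterion does not address the critical value $d=1$.

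\appendix
\section{Auxiliary results}

We used the following two known results.

\begin{lemma}[Lemma 2.5 in \cite{xu}]\label{lem:xu}
Let $u_k,\varepsilon_k\geqslant0$ and $h_k\in[0,1]$ satisfy $u_{k+1}\leqslant(1-h_k)u_k+h_k\delta_k+\varepsilon_k$. If $\sum_kh_k=\infty$, $\limsup_k\delta_k\leqslant0$ and $\sum_k\varepsilon_k<\infty$, then $u_k\to0$.
\end{lemma}

\begin{lemma}[Moreau; see Chapter 12 and Theorem 18.15 in \cite{bc}]\label{lem:moreau}
A function $\Phi$ on $\hh$ is convex with a $1$-Lipschitz gradient if and only if $\Phi(x)=\min_u\{f(u)+\frac12\norm{u-x}^2\}$ for some $f\in\Gamma_0(\hh)$. In that case $\prox_f=I-\nabla\Phi$, and $f$ and $\Phi$ have the same infimum and the same minimizers.
\end{lemma}

\end{document}
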